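# Dynamic Regret of Master-FL amidst Concept Drift via One Partition and a Charging Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master-FL, due to Ganguly and Aggarwal, wraps a Federated Learning (FL) algorithm in a randomized multi-scale schedule and two drift tests. Their main theorem bounds its *dynamic regret* over $T$ rounds by $\tilde{\mathcal O}(\min\{\sqrt{LT},\ \Delta^{1/3}T^{2/3}+\sqrt T\})$, where the number $L$ and the total size $\Delta$ of the drifts are unknown. We give a short, self-contained proof. A deterministic argument charges each round to the end of a near-stationary interval or to an upcoming opportunity to detect drift. This yields regret $\tilde{\mathcal O}(\sqrt{KT})$ whenever the horizon splits into $K$ near-stationary intervals, and both rates follow. The proof needs no epochs and discards no lower-order terms. It also avoids a conditioning step that has recently been disputed.

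## I. Introduction

In FL, clients train a common model on data that they do not share. When the data change over time, the global model goes stale. Ganguly and Aggarwal [1] address this *concept drift* with Master-FL, an adaptation of the MASTER reduction of Wei and Luo [2]. The server runs fresh copies of a base algorithm on random dyadic intervals, and restarts when the observed losses contradict the copies' optimistic estimates.

The proof of the main result [1, Theorem 3] follows [2] and uses eight lemmas. It partitions every block separately, then sums over blocks and over epochs, carrying two bounds through each stage. Table I shows what replaces each step.

| Step | Analysis in [1], following [2] | This work |
|---|---|---|
| Cost of the schedule | Bernstein's inequality at every scale (Lemma 1) | One exponential moment |
| Undetected drift | First-passage times, overshoots and five auxiliary events (Lemmas 6, 7) | Charge a round to the next dyadic interval |
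| Number of restarts | Epochs, a greedy partition and Hölder's inequality (Lemmas 4, 5) | Blocks double inside a fixed interval |
| Summation | Block, epoch and horizon, for both $L$ and $\Delta$ (Lemmas 2, 3, 8, Theorem 3) | Cauchy–Schwarz, with one parameter $K$ |

*Table I: The two proofs. Lemma and theorem numbers refer to [1].*

Our contributions are the following.

1. We bound the regret of a block by a deterministic charging argument (Lemma 3). Probability enters only through Markov's inequality and a geometric waiting time.
2. We prove one bound, in terms of any partition of the horizon into near-stationary intervals (Theorem 1). Two choices of partition give the theorem of [1], with its original test thresholds.
3. We show that the same proof tolerates noisy losses, which is the setting of [2] (Appendix E).

Section II reviews earlier work. Sections III and IV fix the problem and the algorithm, and Section V states the results. Appendices A–D contain the entire proof.

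## II. Related Work on Learning with Restarts in Dynamic Environments

Besbes, Gur and Zeevi [3] obtained the rate $\Delta^{1/3}T^{2/3}$ for known $\Delta$ by restarting every $(T/\Delta)^{2/3}$ rounds. Zhang et al. [4] used such a partition only in the analysis, for strongly adaptive algorithms with full information. We use our partition in the same way. Their results do not apply to Master-FL, which consults a single black-box instance in each round.

Detection by random replays goes back to Auer, Gajane and Ortner [5] and Chen et al. [6]. So does the idea that many chances of detection cannot all be missed, which also underlies the "bad segments" of Suk and Kpotufe [7].

The closest work is [2]. The schedule, the tests, the splitting of regret at an optimistic estimate and the geometric waiting time all appear there, as does the content of our Lemma 1. What we add is the charging rule, the definition of the intervals it charges, and the count of blocks against one global partition.

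Gerogiannis, Huang and Veeravalli [8] showed that MASTER's thresholds are too large for practical horizons, and our proof does not change this. More recently [9, Sec. 2.1], they reported that Lemma 17 of [2] conditions on an event that alters the law of the scheduling coins, and that they know of no repair. The same step occurs in [1, Lemma 7]. There the conditioning involves the estimate of round $t$, which may come from the very instance whose coin is being considered. In our proof, whether an interval offers a chance of detection is decided before it begins.

## III. Problem Formulation

Fix $T\ge3$ and $\delta\in(0,1)$. In round $t$, the weighted average of the clients' losses is a function $F^{(t)}:\mathcal X\to[0,1]$ on the set of models. These functions do not depend on the algorithm's random choices. The server outputs a model $\mathbf x^{(t)}$, and we write

$$f_t=F^{(t)}(\mathbf x^{(t)}),\qquad f_t^*=\inf_{\mathcal X}F^{(t)},\qquad R_I=\sum_{t\in I}(f_t-f_t^*).$$

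The *dynamic regret* is $R_{[1,T]}$. The convexity and Lipschitz assumptions of [1] serve only its base algorithms, and we do not need them.

**Definition 1 (Concept drift).** For $2\le t\le T$, let $\Delta_t\ge\sup_{\mathcal X}|F^{(t)}-F^{(t-1)}|$. Put

$$\Delta_{[a,b]}=\sum_{t=a+1}^b\Delta_t,\qquad \Delta=\Delta_{[1,T]},\qquad L=\#\{t:\Delta_t\ne0\}.$$

**Definition 2 (Rates).** As in [1], let $C(n)=\min\{c_1\sqrt n+c_2,\ n\}$ and $\rho(n)=C(n)/n$, where $c_1>0$, $c_2\ge0$ and $\rho(n)\ge1/\sqrt n$ for $n\le T$. Put

$$\hat m=\log_2T+1,\quad \lambda=\ln(T/\delta),\quad H=6\hat m\lambda,\quad \hat\rho=H\rho,\quad \kappa=c_1+c_2/c_1 .$$

Thus $\hat m\ge2$, $\lambda\ge1$ and $\rho(1)=1$. The function $\rho$ is non-increasing and tends to zero. The function $C$ is non-decreasing, so $\rho(n)\le2\rho(2n)$. Since $\rho(n)\le c_1/\sqrt n+\min\{1,c_2/n\}\le(c_1+\sqrt{c_2})/\sqrt n$, we have

$$n\rho(n)^2\le2c_1\kappa\le2\kappa^2. \tag{1}$$

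**Definition 3 (Near-stationarity).** An interval $I\subseteq[1,T]$ is *near-stationary* if $\Delta_I\le\rho(|I|)$.

In that case its subintervals are near-stationary too, and $|f_t^*-f_u^*|\le\rho(|I|)$ for $t,u\in I$.

The hypothesis of the theorem is Requirement 1 of [1], applied to the rounds that an instance sees. We write $g_t$ for the estimate called $\tilde F^{(t)}$ there.

**Requirement 1 (Base algorithm).** An instance reports a real number $g_t$ after each round $t$ that it serves. If its first $j$ rounds are $t_1<\dots<t_j$ and $D:=\Delta_{[t_1,t_j]}\le\rho(j)$, then

$$g_{t_j}\le\max_{i\le j}f^*_{t_i}+D,\qquad \sum_{i\le j}(f_{t_i}-g_{t_i})\le C(j)+jD .$$

## IV. Algorithmic Framework

Master-FL runs in *blocks*. A block has a first round $s$ and a *scale* $M$, which is a power of two. For each $n\in\{1,2,4,\dots,M\}$, divide $[s,s+M-1]$ into consecutive intervals of length $n$, called *cells*.

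> **Algorithm 1: Master-FL.** Begin with $s=M=1$ and stop after round $T$.
>
> 1. At the start of a block, *schedule* each cell of length $n$ independently with probability $p_n=\rho(M)/\rho(n)$. Each scheduled cell gets its own base instance. The cell of length $M$ is always scheduled.
> 2. Round $t$ is served by the instance of the shortest scheduled cell $A$ containing $t$, and the others are paused. Record $f_t$, $g_t$ and $U_t=\max_{s\le u\le t}g_u$.
> 3. **Test 1.** Raise an alarm if $A$ ends at $t$ and $U_t\ge\frac1{|A|}\sum_{u\in A}f_u+9\hat\rho(|A|)$.
> 4. **Test 2.** Raise an alarm if $\sum_{u=s}^t(f_u-g_u)\ge3HC(t-s+1)$.
> 5. After an alarm, start a block of scale $1$ at round $t+1$. Otherwise, if $t=s+M-1$, start a block of scale $2M$ at round $t+1$.

An instance may know the length of its cell, and may be initialized at random or from earlier models. It does not read the coins of cells that have not yet begun.

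We identify a block with the interval of rounds in which it actually runs. A block of scale $M>1$ directly follows complete blocks of lengths $1,2,\dots,M/2$. In particular, each scale after the first is at most twice the length of the preceding block. Hence

$$M\le T\ \text{ for every block},\qquad \sum_{\text{blocks}}M\le2T. \tag{2}$$

So a block has at most $\hat m$ cell lengths.

**Remark 1.** The pseudocode of [1] differs from its analysis in three places, and we follow the analysis.

- Test 1 uses the average loss, as in the proofs of its Lemmas 4 and 7.
- Cells are aligned with the start of the block, as in the proof of its Lemma 7.
- An alarm resets the scale, as its Lemmas 1 and 3 require. The description in [1] instead doubles the scale after an alarm. Appendix F shows that the theorem is false under that rule.

## V. Main Results

Throughout this section the base instances satisfy Requirement 1.

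### A. Multi-Scale Algorithm Analysis

**Lemma 1 (Cost of the schedule).** With probability at least $1-\delta/3$, the following holds in every block $B$. If $I\subseteq B$ is a near-stationary initial segment of a scheduled cell, then

$$g_t\le f_u^*+2\rho(|I|)\quad\text{for all }t,u\in I, \tag{3}$$

$$\sum_{t\in I}(f_t-g_t)\le2HC(|I|). \tag{4}$$

*Proof.* See Appendix A.

**Interpretation of Lemma 1.** Up to the factor $H$, a scheduled cell behaves like one uninterrupted base instance.

### B. Block Regret Analysis

Write $V_t=\min\{U_t,1\}$. This sequence is non-decreasing within a block.

**Definition 4 (Armed cell).** A cell $A=[a,b]$ of a block $B$ is *armed* if it is near-stationary, rounds $a-1$ and $a$ belong to $B$, and

$$V_{a-1}>f_a^*+12\hat\rho(|A|).$$

**Lemma 2 (Armed cells are few).** With probability at least $1-2\delta/3$, the conclusion of Lemma 1 holds and every block satisfies

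$$\sum_{A\text{ armed}}C(|A|)\le1202\,\hat m\lambda\kappa\sqrt M,$$

where $M$ is its scale.

*Proof.* See Appendix B.

**Lemma 3 (Block dynamic regret).** In every run, if a block $B$ is partitioned into near-stationary intervals $J_1,\dots,J_\ell$, then

$$R_B\le168H\kappa\sum_{i=1}^\ell\sqrt{|J_i|}+26H\sum_{A\text{ armed}}C(|A|).$$

*Proof.* See Appendix C.

**Interpretation of Lemmas 2 and 3.** Test 2 controls the sum of $f_t-V_t$, so the issue is the excess $V_t-f_t^*$. An excess of order $\hat\rho(n)$ arms the next cell of length $n$, unless $J_i$ ends too soon. Such a cell accounts for about $\sqrt n$ regret, and ends the block with probability about $\sqrt{n/M}$. Every cell length therefore costs about $\sqrt M$.

### C. Dynamic Regret Analysis of Master-FL

**Theorem 1 (Dynamic regret of Master-FL).** With probability at least $1-\delta$, for every partition of $[1,T]$ into $K$ near-stationary intervals,

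$$R_{[1,T]}=\mathcal O\big(\hat m^{5/2}\lambda^2\,\kappa\sqrt{KT}\big) \tag{5}$$

with an absolute implied constant. On the same event, and without knowledge of $L$ or $\Delta$,

$$R_{[1,T]}=\tilde{\mathcal O}\Big(\min\Big\{\kappa\sqrt{(L+1)T},\ \ \big(c_1^{2/3}+c_2c_1^{-4/3}\big)\Delta^{1/3}T^{2/3}+\kappa\sqrt T\Big\}\Big), \tag{6}$$

where $\tilde{\mathcal O}$ hides only an absolute constant times $\hat m^{5/2}\lambda^2$.

*Proof.* See Appendix D.

**Interpretation of Theorem 1.** For $L\ge1$ and fixed $c_1,c_2>0$, bound (6) is Theorem 3 of [1]. Writing $L+1$ also covers the stationary case. The final display in [1] omits the coefficient $c_1^{2/3}$ and the coefficient of $\sqrt T$, although both occur in its derivation. We keep them, and they agree with [2, Theorem 2].

## VI. Conclusions

The guarantee for Master-FL rests on three facts. Random interruptions cost a polylogarithmic factor, armed cells cannot be missed for long, and a near-stationary interval meets only logarithmically many blocks. The measures $L$ and $\Delta$ enter only in the final choice of a partition.

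As in [1, Theorem 3], Requirement 1 is a hypothesis, and we have not re-examined it for particular FL optimizers. Wang [10] derives conditions of this kind from anytime static regret bounds.

## Appendix A: Cost of the Schedule – Proof of Lemma 1

Condition on the history before a block. For an interval $I\subseteq[s,s+M-1]$, define

$$W_I=\sum_{A\text{ scheduled, starting in }I}\frac{C(|A\cap I|)}{C(|I|)} .$$

This is a sum of independent variables in $[0,1]$, one for each cell starting in $I$.

For each length $n$, at most $|I|/n$ cells lie inside $I$. Each contributes $p_nC(n)/C(|I|)=n\rho(M)/C(|I|)\le n/|I|$ to the mean. At most one further cell of length $n$ starts in $I$. Hence $\mathbb EW_I\le2\hat m$.

Since $e^x\le1+2x$ on $[0,1]$, independence gives $\mathbb Ee^{W_I}\le e^{4\hat m}$. By Markov's inequality,

$$\Pr(W_I>H)\le e^{4\hat m-6\hat m\lambda}\le e^{-4\lambda}=(\delta/T)^4 .$$

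There are at most $T$ blocks, with at most $T^2$ intervals each. So all $W_I$ are at most $H$, except with probability $\delta/3$.

Now let $I$ be as in the lemma, an initial segment of a scheduled cell $A_0$. An instance that serves $j\ge1$ rounds of $I$ has a cell $A\subseteq A_0$, which therefore starts in $I$. These are thus its first $j$ rounds, and their drift is at most $\rho(|I|)\le\rho(j)$. Requirement 1 applies after each of them.

Its first inequality gives (3). By its second inequality, the instance contributes at most $2C(j)\le2C(|A\cap I|)$ to the sum in (4). That sum is therefore at most $2C(|I|)W_I\le2HC(|I|)$. ∎

## Appendix B: Armed Cells – Proof of Lemma 2

Condition on the history before a block and fix a cell length $n$. We may assume $\hat\rho(M)<1$, since otherwise no cell is armed. Then $c_1/\sqrt M\le\rho(M)<1/(6\hat m)$.

Call a cell *tested* if it is scheduled and no shorter scheduled cell has the same last round.

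**A cell of length $n$ is tested with probability $q\ge p_n/200$.** Let $k<M$ be a cell length. If $\rho(k)=1$, then $p_k=\rho(M)$. Otherwise $\sqrt k\rho(k)=c_1+c_2/\sqrt k\ge\sqrt M\rho(M)$, so $p_k\le\sqrt{k/M}$. These $p_k$ are therefore at most $2^{-1/2}$, and their sum is at most $\frac16+1+\sqrt2<2.6$. Since $1-x\ge e^{-2x}$ on $[0,2^{-1/2}]$,

$$q=p_n\prod_{k<n}(1-p_k)\ge e^{-5.2}p_n\ge p_n/200 .$$

**A cell that is armed and tested ends the block.** Let $A=[a,b]$ be such a cell of length $n$, and suppose the block reaches round $b$. On the event of Lemma 1, (3) and (4) give

$$\frac1n\sum_{t\in A}f_t\le f_a^*+2\rho(n)+2\hat\rho(n)<V_{a-1}-9\hat\rho(n)\le U_b-9\hat\rho(n).$$

So Test 1 raises an alarm at $b$. Whether or not the block reaches $b$, the cell $A$ is its last armed cell of length $n$.

**Waiting time.** Let $E_r$ be the event that the block has at least $r$ armed cells of length $n$ and none of the first $r$ is tested. For a fixed cell $A=[a,b]$ of length $n$, consider the event

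$$E_{r-1}\cap\{A\text{ is the }r\text{th armed cell of length }n\}.$$

It is determined by the coins of cells starting before $a$ and by the run up to round $a-1$. Whether $A$ is tested depends only on the coins of cells inside $A$, which are independent of those data. Summing over $A$ gives $\Pr(E_r)\le(1-q)\Pr(E_{r-1})$.

For $r=\lceil600\lambda/p_n\rceil$ we obtain $\Pr(E_r)\le e^{-3\lambda}=(\delta/T)^3$. There are at most $T^2$ pairs of a block and a length, so none of these events occurs, except with probability $\delta/3$.

Suppose none occurs and the event of Lemma 1 holds. Then the block has at most $r\le601\lambda/p_n$ armed cells of length $n$. By (1), they contribute at most

$$\frac{601\lambda\,C(n)}{p_n}=\frac{601\lambda\,n\rho(n)^2}{\rho(M)}\le1202\,\lambda\kappa\sqrt M .$$

Sum over the at most $\hat m$ lengths. ∎

## Appendix C: Block Regret – Proof of Lemma 3

Let $B=[s,e]$. For $t\in J_i$, let $d_t$ be the number of rounds from $t$ to the end of $J_i$, inclusive. Bounding the regret of the last round by $1$ gives

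$$R_B\le1+\underbrace{\sum_{t=s}^{e-1}(f_t-V_t)}_{\text{(a)}}+\underbrace{\sum_{t=s}^{e-1}(V_t-f_t^*)}_{\text{(b)}} .$$

**Term (a).** Rounds with $U_t>1$ contribute $f_t-1\le0$. The remaining rounds form an initial segment of $B$ on which $V_t\ge g_t$ and Test 2 raises no alarm. So $\text{(a)}\le3HC(|B|)$.

**Term (b).** Take a round $t\in J_i$ with $h:=V_t-f_t^*>0$. Let $n$ be the least power of two with $h>13\hat\rho(n)$. Since $h\le1$, we have $n\ge2$, and so

$$h\le13\hat\rho(n/2)\le26\hat\rho(n).$$

If $d_t\le2n$, this gives $h\le52\hat\rho(2n)\le52\hat\rho(d_t)$.

If $d_t>2n$, the first cell $A=[a,b]$ of length $n$ that starts after $t$ lies in $J_i$. It is armed, because $|f_t^*-f_a^*|\le\rho(|J_i|)\le\rho(n)$ and hence

$$V_{a-1}\ge V_t>f_t^*+13\hat\rho(n)\ge f_a^*+12\hat\rho(n).$$

Charge $h$ to $A$. Only the $n$ rounds preceding $A$ can charge it, so it receives at most $26n\hat\rho(n)=26HC(|A|)$.

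**Combining the terms.** We have $1\le C(|B|)\le\sum_{t\in B}\rho(d_t)$. Therefore

$$R_B\le56H\sum_{t\in B}\rho(d_t)+26H\sum_{A\text{ armed}}C(|A|).$$

Finally, (1) gives $\sum_{t\in J_i}\rho(d_t)\le\sqrt2\,\kappa\sum_{d=1}^{|J_i|}d^{-1/2}\le3\kappa\sqrt{|J_i|}$. ∎

## Appendix D: Dynamic Regret of Master-FL – Proof of Theorem 1

Work on the event of Lemma 2.

**A near-stationary block $B=[s,e]$ raises no alarm.** Apply Lemma 1 to $I=B$, which is an initial segment of the cell of length $M$. Inequality (4) rules out Test 2 at round $e$. For every cell $A\subseteq B$ and every $u\in A$, inequality (3) gives

$$U_e\le f_u^*+2\rho(|B|)\le f_u+2\rho(|A|). \tag{7}$$

Averaging over $u\in A$ rules out Test 1.

**Proof of (5).** Take a partition into $K$ near-stationary intervals. The blocks contained in one of them are consecutive and raise no alarm, so their scales double. By (2), there are at most $\hat m$ such blocks. At most two other blocks meet the interval.

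Intersecting the blocks with the partition thus produces $P\le(\hat m+2)K\le2\hat mK$ near-stationary pieces $J$. There are at most $P$ blocks. By Cauchy–Schwarz and (2),

$$\sum_J\sqrt{|J|}\le\sqrt{PT},\qquad \sum_{\text{blocks}}\sqrt M\le\sqrt{2PT}.$$

Summing Lemma 3 over the blocks and applying Lemma 2 gives $R_{[1,T]}=\mathcal O(H\hat m\lambda\kappa\sqrt{PT})$, which is (5).

**Proof of (6).** Cutting before each $t$ with $\Delta_t\ne0$ gives $K=L+1$. This proves the first bound, and also the second when $\Delta=0$.

For $\Delta>0$, put $x=(c_1T/\Delta)^{2/3}$. The second bound then equals $\kappa T/\sqrt x+\kappa\sqrt T$. If $x\le\max\{1,c_1^2\}$, then $x\le2\kappa^2$ by (1) and $c_1\le\kappa$, so $R_{[1,T]}\le T$ suffices.

Otherwise let $N=\lceil x\rceil\le2x$, so that $\rho(N)\ge c_1/\sqrt{2x}$. Cut before $t$ whenever $\lfloor(t-1)/N\rfloor$ or $\lfloor\Delta_{[1,t]}/\rho(N)\rfloor$ increases. Each resulting interval has length at most $N$ and drift at most $\rho(N)$, so it is near-stationary. Moreover,

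$$K\le1+\frac TN+\frac{\Delta}{\rho(N)}\le1+(1+\sqrt2)\frac Tx .$$

Thus $\sqrt{KT}\le\sqrt T+2T/\sqrt x$, and (5) completes the proof. ∎

## Appendix E: Extension to Noisy Losses

The proof accommodates the following three changes.

*Additional tests.* Test 1 may be applied to every scheduled cell ending at $t$. Inequality (7) already covers all of them, and Appendix B is unchanged.

*A requirement that holds with high probability.* The exceptional events $\{W_I>H\}$ and $E_r$ were bounded without using Requirement 1. If the requirement holds throughout the run only with probability $1-\delta'$, Theorem 1 holds with probability $1-\delta-\delta'$.

*Noise.* Let $f_t\in[0,1]$ be a noisy observation with conditional mean $F^{(t)}(\mathbf x^{(t)})$. Use it in the tests, in Requirement 1 and in $R_{[1,T]}$. The inequality $f_u\ge f_u^*$ was needed only in (7).

By the Azuma–Hoeffding inequality, a sum of $n$ adapted $[0,1]$-valued variables falls $\varepsilon$ below the sum of their conditional means with probability at most $e^{-2\varepsilon^2/n}$. Take $\varepsilon=\sqrt{2\lambda n}$ and recall that $\rho(n)\ge1/\sqrt n$. Except with probability $\delta/3$, the average of $f_u^*-f_u$ over every interval $A$ is then at most $\hat\rho(|A|)$. The first inequality of (7) still rules out Test 1.

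Together, these changes give the square-root case of [2, Theorem 2], with $C(n)$ truncated at $n$.

## Appendix F: Necessity of the Reset

This appendix justifies the last point of Remark 1. Suppose that the scale doubles after an alarm. We exhibit linear regret with $L=\mathcal O(\log T)$.

Fix $c_1,c_2$, let $T$ be a large power of two, and take $\delta=1/T$ and $\mathcal X=[0,1]$. In its first round, a base instance picks the smallest minimizer of the current loss. It keeps that model, and always reports that round's minimum value. This satisfies Requirement 1.

Let $r=10\log_2T$. By (1), there is an even $w$, polylogarithmic in $T$, with $w/(2r)\ge3HC(2w)$. Define the losses as follows.

- Before round $T/2$, the loss is zero.
- Round $T/2$ opens a window of $Q=(r+1)w$ rounds, divided into phases $i=0,\dots,r$ of length $w$. In phase $i$, the loss is the constant $i/r$.
- After the window, the loss is $F(x)=1-x$.

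Thus $L=r+1$. No alarm occurs before $T/2$, so a block of scale $T/2$ starts there.

Blocks starting in the window have polylogarithmically many cells of length at most $Q$ that start in it. Each is scheduled with probability $\tilde{\mathcal O}(T^{-1/2})$. With probability $1-o(1)$, none is scheduled. Each of these blocks is then served by a single instance during the window, and Test 1 is not applied.

A block starting in phase $i<r$ has $f_t-g_t=0$ in that phase and $f_t-g_t=1/r$ in the next. Test 2 therefore ends it in the first half of phase $i+1$. By induction, a block of scale $2^rT/2\ge T^{10}$ starts in phase $r$.

This block has at most $T\hat m$ cells of length at most $T$ that start by round $T$, and each is scheduled with probability $\mathcal O(T^{-9/2})$. With probability $1-o(1)$, one instance therefore serves it. That instance plays $x=0$ and has $f_t=g_t=1$, so no further alarm occurs. Hence $R_{[1,T]}\ge T/2-Q$ with probability $1-o(1)$. ∎
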